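\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,times,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tl}{\mathbf{0}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title[A direct proof of universal approximation]{Universal approximation on non-geometric rough paths: a direct proof from the moment hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

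\begin{document}

\begin{abstract}
Benth, Harang and Straum showed that polynomials in signature terms approximate every continuous functional on a compact set of time-augmented $p$-rough paths, geometric or not, under the hypothesis that the time moments of the paths are linear functionals of their signatures. We give a short proof of this theorem, for all $p\geq1$ and under the same hypothesis, by writing the approximation down. It uses neither the Stone--Weierstrass theorem nor uniqueness or continuity of the signature. The only approximation theorem needed is the density of polynomials in $L^2[0,T]$. We also verify the hypothesis for a canonical time augmentation of an arbitrary $p$-rough path.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The payoff of an exotic derivative often depends on the whole history of a price. One way to handle such a payoff is to approximate it by a simple function of the \emph{signature}, the sequence of iterated integrals of the price path \cite{Arr18}. This is justified by universal approximation theorems: on compact sets of time-augmented paths of bounded variation, or of their geometric rough analogues, linear functionals of the signature are dense in the continuous functionals \cite{LLN13,CPS25}. The usual proof shows that these functionals form an algebra which separates points, and then applies the Stone--Weierstrass theorem.

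Financial models are mostly written with It\^o integrals, whose rough paths are not geometric. The shuffle identity, which provides the algebra, then fails. Benth, Harang and Straum \cite[Thm.~3.3]{BHS} recovered universality on compact sets by allowing \emph{polynomials} in signature terms. They assume that the time moments of the rough path are linear functionals of its signature (Hypothesis~\ref{hyp:main} below).

Later work has kept the Stone--Weierstrass method. Ceylan, Kwossek and Pr\"omel \cite{CKP26} obtain density of linear functionals for $2<p<3$ by adding the rough path brackets to the path and proving a quasi-shuffle identity. Hager, Harang, Pelizzari and Tindel \cite[Prop.~3.14]{HHPT26} deduce universality of an augmented Volterra signature from its continuity and injectivity. In this article we prove the theorem of \cite{BHS} by a direct construction.

\subsection{Main ideas and contribution}

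We regard a rough path as a function $x$ of time with values in the truncated tensor algebra, and measure distances in $L^2$. Cover the compact set by small balls centred at \emph{polynomial} paths $q_1,\dots,q_n$, and take a point $y_j$ of the set in each ball. For large $\lambda$, a continuous functional $F$ is close to the weighted average
\begin{equation}\label{eq:idea}
\frac{\sum_j F(y_j)\,e^{-\lambda\|x-q_j\|^2}}{\sum_j e^{-\lambda\|x-q_j\|^2}}
=\frac{\sum_j F(y_j)\,e^{2\lambda(x,q_j)-\lambda\|q_j\|^2}}{\sum_j e^{2\lambda(x,q_j)-\lambda\|q_j\|^2}}.
\end{equation}
The factor $e^{-\lambda\|x\|^2}$ has cancelled. Since $q_j$ is a polynomial, $(x,q_j)$ is a finite combination of time moments of $x$. By the hypothesis, each exponent on the right is therefore a linear functional of the signature. Truncating the geometric and exponential series gives the required polynomial.

The proof in \cite{BHS} rests on four results: the Stone--Weierstrass theorem, the continuity of the signature map, the fundamental lemma of the calculus of variations, and the density of polynomials on an interval. One can avoid the second and third by working with the moments alone, but the approximation itself still comes from Stone--Weierstrass. The proof below needs only the fourth, and only in $L^2$. There is no algebra to check and no need to show that the signature determines the path. The argument contains a single error estimate, and it tells us which signature terms to use.

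The ingredients of \eqref{eq:idea} are not new. Its left side is a kernel average of Nadaraya--Watson or Shepard type \cite{Nad64,Wat64,She68}. Such averages are used for regression with signature distances in \cite{BGP25}. The cancellation that turns normalized Gaussians into a softmax of affine functions is standard in discriminant analysis \cite[Sec.~4.2]{Bis06}. For density of softmax-weighted models in finite dimensions see \cite{NLM16}, and for polynomial approximation on compact subsets of a Hilbert space see \cite{Pre70}. Inner products of a path with polynomials are read off from the signature in \cite[Sec.~2.3]{TD21} and \cite{BaHS24}, in order to reconstruct the path. Our contribution is to combine these devices, through the choice of polynomial centres, into a proof of the theorem.

As a complement, we show that for every $p\geq1$ each $p$-rough path has a canonical time augmentation, and that these augmentations satisfy the hypothesis. In \cite{BHS} the augmentation is constructed for $p<3$ and assumed to exist otherwise.

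\subsection{Organization of the paper}

Section~\ref{sec:basics} contains the definitions and the hypothesis. The theorem and its complete proof are in Section~\ref{sec:universal}. Section~\ref{sec:lift}, which that proof does not use, discusses when the hypothesis holds. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We fix $T>0$, $p\geq1$ and a dimension $d\geq 1$, and put $\triangle_T=\{(s,t): 0\leq s\leq t\leq T\}$. The standard basis of $\RR^{d+1}$ is $e_0,\dots,e_d$, where $e_0$ is the time direction and $e_1,\dots,e_d$ span $\RR^d$. A \emph{control} is a continuous function $\omega:\triangle_T\to[0,\infty)$ with $\omega(s,u)+\omega(u,t)\leq\omega(s,t)$ for $s\leq u\leq t$. Statement numbers in \cite{BHS} refer to its revised version.

\section{Basics of words and signatures}\label{sec:basics}

We recall what is needed to state the theorem, and refer to \cite{LCL07} for background.

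\subsection{Words}

A \textbf{word} is a finite sequence $w=\mathbf{i}_1\dots\mathbf{i}_k$ of letters from $\{\tl,\dots,\mathbf{d}\}$. Its length is $|w|=k$, and the empty word is written $\emptyset$. A \textbf{weighted word} is a finite real linear combination of words.

The tensors $e_w=e_{\mathbf{i}_1}\otimes\dots\otimes e_{\mathbf{i}_k}$ with $|w|\leq N$ form an orthonormal basis of the truncated tensor algebra $T^N(\RR^{d+1})$. The extended tensor algebra $T((\RR^{d+1}))$ consists of all formal series $a=\sum_w a_we_w$. We set $\la w,a\ra=a_w$ and extend this pairing linearly to weighted words.

\subsection{Signatures}

Let $V$ be $\RR^d$ or $\RR^{d+1}$.

\begin{defn}
A \textbf{multiplicative functional} is a map $\bX=(1,X^1,X^2,\dots)$ from $\triangle_T$ to $T^N(V)$ or $T((V))$, continuous at each level, which satisfies Chen's identity $\bX_{s,t}=\bX_{s,u}\otimes\bX_{u,t}$ for $s\leq u\leq t$. It has \textbf{finite $p$-variation} if, at each level $k\geq1$,
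\[
\|X^k\|_{p/k}:=\sup_{0=t_0<\dots<t_m=T}\Big(\sum_i|X^k_{t_i,t_{i+1}}|^{p/k}\Big)^{k/p}<\infty .
\]
A \textbf{$p$-rough path} is a multiplicative functional $\bX^{\leq p}$ of finite $p$-variation with values in $T^{\lfloor p\rfloor}(V)$. The \textbf{$p$-variation distance} between $\bX^{\leq p}$ and $\bY^{\leq p}$ is $\max_{1\leq k\leq\lfloor p\rfloor}\|X^k-Y^k\|_{p/k}$.
\end{defn}

No shuffle identity is imposed, so a rough path need not be geometric. In Section~\ref{sec:universal}, the next theorem serves only to define the signature.

\begin{thm}[Lyons' extension theorem, {\cite[Thm.~3.7]{LCL07}, \cite[Ch.~3]{LQ02}}]\label{thm:lyons}
A $p$-rough path $\bX^{\leq p}$ has a unique extension to a multiplicative functional $\bX^{\leq\infty}$ of finite $p$-variation with values in $T((V))$, called its \textbf{signature}. There are a control $\omega$ and constants $C_w$ such that $|\la w,\bX^{\leq\infty}_{s,t}\ra|\leq C_w\,\omega(s,t)^{|w|/p}$ for all nonempty words $w$ and all $(s,t)\in\triangle_T$.
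\end{thm}

\subsection{Time-augmented rough paths}

Let $\hat V^p$ be the set of $p$-rough paths $\hat\bX^{\leq p}$ over $\RR^{d+1}$ with $\la\tl,\hat\bX^{\leq p}_{s,t}\ra=t-s$, equipped with the $p$-variation distance. We write
\[
x_t=\hat\bX^{\leq p}_{0,t},\qquad S(x)=\hat\bX^{\leq\infty}_{0,T}.
\]
Since $\hat\bX^{\leq p}_{s,t}=x_s^{-1}\otimes x_t$, we may identify the rough path with the continuous function $x$. Thus $\hat V^p$ is a subset of the Hilbert space
\[
H=L^2\big([0,T];T^{\lfloor p\rfloor}(\RR^{d+1})\big),
\]
whose inner product and norm we denote by $(\cdot,\cdot)$ and $\|\cdot\|$. The partition $\{0,t,T\}$ shows that convergence in $p$-variation implies uniform convergence of $x$, so \emph{the inclusion $\hat V^p\subset H$ is continuous}.

The following condition on a set $\cK\subset\hat V^p$ is the second part of the standing assumption \cite[Hyp.~2.19]{BHS}. The first part, that time augmentations exist, is not needed for the theorem.

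\begin{hyp}\label{hyp:main}
For each word $w$ with $|w|\leq\lfloor p\rfloor$ and each integer $m\geq0$, there is a weighted word $l_{w,m}$ such that
\begin{equation}\label{eq:moments}
\la l_{w,m},S(x)\ra=\frac1{m!}\int_0^Ts^m\la w,x_s\ra\dd s\qquad\text{for all }x\in\cK.
\end{equation}
\end{hyp}

\begin{rem}
The weighted word $l_{w,m}$ does not depend on $x$. This is how the hypothesis is used in \cite{BHS}, and Example~\ref{ex:counter} shows that the theorem would be false if $l_{w,m}$ could be chosen separately for each path.
\end{rem}

\section{Functional approximation with signatures}\label{sec:universal}

We can now state and prove \cite[Thm.~3.3]{BHS}.

\begin{thm}[Generalized universal approximation]\label{thm:main}
Let $p\geq1$, let $\cK\subset\hat V^p$ be a compact set satisfying Hypothesis~\ref{hyp:main}, and let $F:\cK\to\RR$ be continuous. For every $\epsilon>0$ there are weighted words $\pi_1,\dots,\pi_n$ and a polynomial $f:\RR^n\to\RR$ such that
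\[
\big|F(x)-f\big(\la\pi_1,S(x)\ra,\dots,\la\pi_n,S(x)\ra\big)\big|<\epsilon\qquad\text{for all }x\in\cK.
\]
\end{thm}

\begin{proof}
We may assume that $\cK$ is nonempty. Put $M=\max_\cK|F|$. The pairs $x,y\in\cK$ with $|F(x)-F(y)|\geq\epsilon/3$ form a compact set, on which $\|x-y\|$ is continuous and positive. Hence there is $\delta>0$ such that
\begin{equation}\label{eq:uc}
|F(x)-F(y)|<\epsilon/3\qquad\text{whenever }x,y\in\cK\text{ and }\|x-y\|<3\delta.
\end{equation}
Polynomial paths are dense in $H$, so $\cK$ is covered by finitely many open balls of $H$ with radius $\delta$ and polynomial centres $q_1,\dots,q_n$. After discarding the balls that miss $\cK$, choose $y_j\in\cK$ with $\|y_j-q_j\|<\delta$.

\begin{itemize}[leftmargin=2em]
\item[i)] \emph{Averaging.} For $\lambda>0$ let
\[
G(x)=\sum_{j=1}^nF(y_j)\,\phi_j(x),\qquad
\phi_j(x)=\frac{e^{-\lambda\|x-q_j\|^2}}{\sum_{i=1}^n e^{-\lambda\|x-q_i\|^2}} .
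\]
The weights $\phi_j$ are positive and sum to one. Let $x\in\cK$. If $\|x-q_j\|<2\delta$, then $|F(x)-F(y_j)|<\epsilon/3$ by \eqref{eq:uc}. Otherwise $\phi_j(x)\leq e^{-4\lambda\delta^2}/e^{-\lambda\delta^2}$, because $x$ lies in one of the balls. Therefore
\[
|F(x)-G(x)|\leq\epsilon/3+2Mn\,e^{-3\lambda\delta^2}.
\]
Fix $\lambda$ so large that the right side is less than $2\epsilon/3$.

\item[ii)] \emph{Cancellation.} Write $q_j(s)=\sum_{w,m}c^j_{w,m}\frac{s^m}{m!}\,e_w$, a finite sum, and define
\begin{equation}\label{eq:pi}
\pi_j=2\lambda\sum_{w,m}c^j_{w,m}\,l_{w,m}-\lambda\|q_j\|^2\,\emptyset .
\end{equation}
For $x\in\cK$, Hypothesis~\ref{hyp:main} gives
\[
z_j(x):=\la\pi_j,S(x)\ra=2\lambda(x,q_j)-\lambda\|q_j\|^2=\lambda\|x\|^2-\lambda\|x-q_j\|^2 .
\]
Multiplying the numerator and denominator of $\phi_j(x)$ by $e^{\lambda\|x\|^2}$, we get
\[
G(x)=g(z(x)),\qquad\text{where}\quad g(z)=\frac{\sum_jF(y_j)e^{z_j}}{D(z)},\quad D(z)=\sum_je^{z_j}.
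\]

\item[iii)] \emph{Truncation.} Since $\cK$ is bounded in $H$, the points $z(x)$ lie in a compact cube of $\RR^n$. On this cube $0<a\leq D\leq b$ for some constants $a,b$, so the series $1/D=b^{-1}\sum_{r\geq0}(1-D/b)^r$ converges uniformly. Thus $g$ is a uniform limit of polynomials in $e^{z_1},\dots,e^{z_n}$. Replacing each exponential by a Taylor polynomial of high degree, we obtain a polynomial $f$ with $|g-f|<\epsilon/3$ on the cube.
\end{itemize}
Together, the three steps give $|F(x)-f(z(x))|<\epsilon$ for all $x\in\cK$.
\end{proof}

\begin{rem}
The centres $q_j$ need not be rough paths. They enter only through inner products, while $F$ is evaluated only at the points $y_j\in\cK$. In particular, we never approximate a non-geometric rough path by lifts of smooth paths, and we never extend $F$ beyond $\cK$.
\end{rem}

\begin{rem}
If the paths in $\cK$ are also geometric, the shuffle identity \cite{LCL07} turns $f(z(x))$ into a single term $\la\pi,S(x)\ra$. One then recovers approximation by linear functionals of the signature.
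\end{rem}

\section{Price paths -- lifting to time-augmented rough paths}\label{sec:lift}

In applications one starts from a rough path over $\RR^d$, such as the lift of a price process, and has to add the time component. We do this by a Dyson series \cite{Dys49}. The hypothesis then follows from Cauchy's formula for repeated integration, used as in \cite[Lem.~2.7]{TD21}.

Let $\bX^{\leq p}$ be a $p$-rough path over $\RR^d$, and view its signature $\bX=\bX^{\leq\infty}$ in $T((\RR^{d+1}))$. Define $\bZ=\sum_{k\geq0}\bZ^{(k)}$, where $\bZ^{(0)}=\bX$ and
\begin{equation}\label{eq:dyson}
\bZ^{(k)}_{s,t}=\int_{s<r_1<\dots<r_k<t}\bX_{s,r_1}\otimes e_0\otimes\bX_{r_1,r_2}\otimes\dots\otimes e_0\otimes\bX_{r_k,t}\dd r .
\end{equation}
Only $\bZ^{(k)}$ contributes to a word with exactly $k$ letters $\tl$, so there is no question of convergence. We call the truncation of $\bZ$ at level $\lfloor p\rfloor$ the \textbf{canonical time augmentation} of $\bX^{\leq p}$. It agrees with $\bX^{\leq p}$ on words without the letter $\tl$.

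\begin{prop}\label{prop:lift}
For every $p\geq1$, the canonical time augmentation of a $p$-rough path belongs to $\hat V^p$ and has signature $\bZ$. The set of all canonical time augmentations satisfies Hypothesis~\ref{hyp:main} with
\begin{equation}\label{eq:l}
l_{w,m}=\sum_{i=0}^m\frac{(-1)^i\,T^{m-i}}{(m-i)!}\;w\tl^{i+1},
\end{equation}
where $w\tl^{i+1}$ is the word $w$ followed by $i+1$ letters $\tl$.
\end{prop}

\begin{proof}
Each coordinate of $\bZ$ is continuous, and $\la\tl,\bZ_{s,t}\ra=t-s$. Put $r_0=s$ and $r_{k+1}=t$ in \eqref{eq:dyson}. For $s<u<t$, split the domain of integration according to the index $i$ with $r_i<u<r_{i+1}$, and insert $\bX_{r_i,r_{i+1}}=\bX_{r_i,u}\otimes\bX_{u,r_{i+1}}$. This gives
\[
\bZ^{(k)}_{s,t}=\sum_{i=0}^k\bZ^{(i)}_{s,u}\otimes\bZ^{(k-i)}_{u,t},
\]
so $\bZ$ is multiplicative.

Let $\omega$ be the control of $\bX$ from Theorem~\ref{thm:lyons}. Then $\tilde\omega(s,t)=\omega(s,t)+(t-s)^p$ is also a control. If $w$ has exactly $k$ letters $\tl$, then \eqref{eq:dyson} gives a constant $C'_w$ with
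\[
|\la w,\bZ_{s,t}\ra|\leq C'_w\,(t-s)^k\,\tilde\omega(s,t)^{(|w|-k)/p}\leq C'_w\,\tilde\omega(s,t)^{|w|/p}.
\]
Hence $\bZ$ has finite $p$-variation. Its truncation lies in $\hat V^p$ and, by the uniqueness in Theorem~\ref{thm:lyons}, has signature $\bZ$.

For a word ending in $\tl$, the last factor in \eqref{eq:dyson} contributes only $\la\emptyset,\bX_{r_k,t}\ra=1$. Integrating last over $r_k$, we find $\la w\tl,\bZ_{0,t}\ra=\int_0^t\la w,\bZ_{0,s}\ra\dd s$ for every word $w$. Iteration and Fubini's theorem give
\[
\la w\tl^{i+1},\bZ_{0,T}\ra=\int_0^T\frac{(T-s)^i}{i!}\,\la w,\bZ_{0,s}\ra\dd s .
\]
The binomial expansion of $s^m=(T-(T-s))^m$ now shows that \eqref{eq:l} satisfies \eqref{eq:moments}.
\end{proof}

Inserting \eqref{eq:l} into \eqref{eq:pi} yields the following form of the theorem.

\begin{cor}\label{cor:canonical}
Let $p\geq1$. The conclusion of Theorem~\ref{thm:main} holds for every continuous functional on a compact set $\cK\subset\hat V^p$ of canonical time augmentations. The $\pi_j$ can be taken to be linear combinations of words $w\tl^i$ with $|w|\leq\lfloor p\rfloor$ and $i\geq0$.
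\end{cor}

\begin{ex}[It\^o lifts]
Let $2<p<3$, and let $\bX^{\leq p}$ be the It\^o lift of a continuous semimartingale $X$ in $\RR^d$. The second-level terms of \eqref{eq:dyson} that involve time are
\[
\frac{(t-s)^2}{2},\qquad\int_s^t(X_r-X_s)\dd r,\qquad\int_s^t(X_t-X_r)\dd r=\int_s^t(r-s)\dd X_r .
\]
Thus the It\^o lift of $(t,X_t)$ is almost surely the canonical time augmentation of $\bX^{\leq p}$, which is the setting of Corollary~\ref{cor:canonical}.
\end{ex}

For $p\geq2$ there are other time augmentations, and the hypothesis cannot be dropped from Theorem~\ref{thm:main}.

\begin{ex}\label{ex:counter}
Let $p\geq2$. For a smooth function $a:[0,T]\to\RR$ with $a_0=a_T=0$, put
\[
\bY^a_{s,t}=\exp_\otimes\big((t-s)\,e_0+(a_t-a_s)\,e_0\otimes e_0\big).
\]
The exponents commute, so $\bY^a$ is multiplicative. Its $k$th level is $O((t-s)^{k/2})$, so it has finite $p$-variation and is the signature of its truncation $y^a\in\hat V^p$. If $a\not\equiv0$, then $y^a\neq y^0$, although $S(y^a)=S(y^0)=\exp_\otimes(Te_0)$. The conclusion of Theorem~\ref{thm:main} therefore fails on $\cK=\{y^0,y^a\}$. On the other hand, for any single path, \eqref{eq:moments} holds with $l_{w,m}$ a multiple of the empty word.
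\end{ex}

\section{Conclusion}\label{sec:conclusion}

Under the moment hypothesis of \cite{BHS}, a normalized Gaussian average with polynomial centres is an elementary function of finitely many signature terms. This observation proves polynomial universality on compact sets of time-augmented rough paths, and it does not depend on whether the paths are geometric. For canonical time augmentations the hypothesis holds for every $p\geq1$, and the weighted words are given by \eqref{eq:pi} and \eqref{eq:l}. The number of terms is the size of a cover of $\cK$ and may be large, so we make no claim about numerical efficiency.

\end{document}
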